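# A Short Proof of a Corrected Degrees of Freedom Formula for the Hierarchical Group LASSO

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the unbiased estimate of the degrees of freedom for the hierarchical group LASSO, the main result of the thesis of Nabipoor Sanjebad. The setting is that of the thesis: a Gaussian response, an arbitrary fixed design, a positive tuning parameter and a positive elastic net term. The printed formula needs a correction, chiefly that its matrix must be inverted on the subspace left free by the active constraints. We show by an example that the literal formula is false, and we prove the corrected one.

The proof uses Rademacher's theorem, Stein's identity and the vanishing of a derivative at a minimum. It needs no dual variables, no implicit function theorem and no analysis of the responses at which the support changes. With standard facts on semialgebraic maps, the result extends to the problem without the elastic net term and to every minimizer.

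## 1 Introduction

### 1.1 Introduction

A factorial model with pair interactions can have far more parameters than observations, and it is then usually fitted by penalization. The group LASSO of Yuan and Lin [16] selects whole factors. The constraint of Bien, Taylor and Tibshirani [4] ties interactions to their main effects. Nabipoor Sanjebad [11] combined the two in the hierarchical group LASSO. Choosing its tuning parameter by $C_p$, AIC or BIC requires the degrees of freedom of the fit, and their unbiased estimation is the subject of Theorem 3 of [11].

The usual approach shows that the active set is locally constant outside a null set of responses. Tibshirani and Taylor [13] took this approach for the LASSO. For the group LASSO, Vaiter et al. [14] construct a local solution by the implicit function theorem and verify its optimality outside a transition set. They then show by semialgebraic geometry that this set is null. The thesis adapts their argument after deriving the KKT conditions by second-order cone duality.

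The closest general result is that of Vaiter et al. [15] on partly smooth regularizers, which rests on the identification of an active manifold and on o-minimal geometry. Their formula involves the Hessian restricted to the active manifold. Ours has the same form, and we claim no novelty for that form.

Obtaining derivatives from Lipschitz continuity is an idea used by Bellec and Zhang [3], who treat the group LASSO, and by Bellec and Shen [2], whose derivative matrix for general strongly convex penalties is not explicit. Bellec [1, Section 6] obtains the explicit matrix for the ridge-augmented group LASSO from the Fenchel conjugate of the penalty, without strict complementarity. That penalty is finite and separable over groups, whereas the hierarchy and symmetry constraints couple the groups.

Our contribution is a direct argument for the constrained problem. Wherever the solution is differentiable, one comparison of objective values shows that its derivative vanishes on the zero groups. The stationarity equation along the free directions holds at all nearby responses, whether or not the support changes. These two observations give the formula.

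### 1.2 Overview of the paper

Section 2 defines the estimator and proves the corrected formula in Theorem 1, for a Gaussian response and a positive elastic net term. The whole proof consists of Lemmas 1 and 2. Section 2.3 compares the statement with the printed one and gives the counterexample. Section 3, on which Theorem 1 does not depend, removes the elastic net term.

### 1.3 Basic concepts and definitions

We write $\|\cdot\|$ for the Euclidean norm and $M^+$ for the Moore–Penrose inverse of a matrix $M$. Throughout, $Y\sim N(\mu,\sigma^2I_n)$ with $\mu\in\mathbb R^n$ and $\sigma>0$. The degrees of freedom of a prediction rule $\hat\mu:\mathbb R^n\to\mathbb R^n$ are, following Efron [6],
$$
\mathrm{df}(\hat\mu)=\frac1{\sigma^2}\sum_{i=1}^n\operatorname{cov}(\hat\mu_i(Y),Y_i).
$$
Two classical results are used.

- **Rademacher's theorem** [7]. A Lipschitz map $\mathbb R^n\to\mathbb R^m$ is differentiable almost everywhere.
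- **Stein's identity** [12]. If $\hat\mu$ is Lipschitz, then $\mathrm{df}(\hat\mu)=E[\operatorname{div}\hat\mu(Y)]$.

## 2 Hierarchical Group LASSO with Quadratic Loss

### 2.1 The estimator

Consider $p$ factors with $l_1,\dots,l_p$ levels, and put $L=\sum_g l_g$. The main effects are $\beta=\beta^+-\beta^-\in\mathbb R^L$ and the interactions are $\Theta=\Theta^+-\Theta^-\in\mathbb R^{L\times L}$, with blocks $\beta_g$ and $\Theta_{g:g'}$. Their design matrices $X$ and $Z$ are fixed and arbitrary. Let
$$
\phi=(\beta^+,\beta^-,\operatorname{vec}\Theta^+,\operatorname{vec}\Theta^-),\qquad \widetilde X=(X,-X,Z,-Z).
$$
For $\varepsilon\ge0$, define the augmented design by
$$
\widetilde X_\varepsilon\phi=\big(\widetilde X\phi,\ \sqrt\varepsilon\,\beta^+,\ \sqrt\varepsilon\,\beta^-,\ \sqrt\varepsilon\operatorname{vec}\Theta\big), \tag{2.1.1}
$$
and let $y_\varepsilon$ be $y\in\mathbb R^n$ padded with zeros.

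The constraints are $\beta^\pm\ge0$, $\Theta^\pm\ge0$, $\Theta^\pm_{g:g}=0$, $\Theta=\Theta^T$ and
$$
\sum_{g'\ne g}\frac1{l_{g'}}\,1^T(\Theta^+_{g:g'}+\Theta^-_{g:g'})1\le 1^T(\beta_g^++\beta_g^-),\qquad g=1,\dots,p.
$$
We abbreviate them as $A\phi\ge0$ and $E\phi=0$. Let $h$ index all main effect and interaction groups, and let $D_h\phi$ be the corresponding vector $\beta_g$ or $\operatorname{vec}\Theta_{g:g'}$. For $\lambda>0$, the problem is to minimize
$$
F_y(\phi)=\frac12\|y_\varepsilon-\widetilde X_\varepsilon\phi\|^2+\lambda\sum_h\|D_h\phi\|
\quad\text{subject to}\quad A\phi\ge0,\ \ E\phi=0. \tag{2.1.2}
$$
A minimizer exists. Indeed, $F_y$ is a continuous coercive function of $(\widetilde X_\varepsilon\phi,(D_h\phi)_h)$, and a linear image of a polyhedral cone is closed.

Replacing $\Theta^\pm$ by $\max(\pm\Theta,0)$ preserves feasibility and the value of $F_y$. The *hierarchical group LASSO* $\hat\phi(y)$ is the minimizer with $\hat\Theta^\pm=\max(\pm\hat\Theta,0)$, for a fixed $\varepsilon>0$. This is the procedure of [11, Section 3.2]. Its uniqueness follows from Lemma 1 below.

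### 2.2 The degrees of freedom

For a feasible $\phi$, define the support, the set of active constraints and the subspace of free directions:
$$
\mathcal S=\{h:D_h\phi\ne0\},\qquad \mathcal A=\{i:A_i\phi=0\},
$$
$$
\mathcal T=\{v:\ Ev=0,\ \ A_iv=0\text{ for }i\in\mathcal A,\ \ D_hv=0\text{ for }h\notin\mathcal S\}.
$$
Let $P$ be the orthogonal projection onto $\mathcal T$. The Hessian of $\sum_{h\in\mathcal S}\|D_h\cdot\|$ at $\phi$ is
$$
U=\sum_{h\in\mathcal S}D_h^T\,\frac{I-u_hu_h^T}{\|D_h\phi\|}\,D_h,\qquad u_h=\frac{D_h\phi}{\|D_h\phi\|}.
$$
Finally, put
$$
M=P\big(\widetilde X_\varepsilon^T\widetilde X_\varepsilon+\lambda U\big)P,\qquad H(\phi)=\widetilde XPM^+P\widetilde X^T. \tag{2.2.1}
$$

The first lemma is the standard nonexpansiveness argument for proximal maps [10].

**Lemma 1.** *Let $\lambda>0$ and $\varepsilon\ge0$. If $\phi$ and $\phi'$ solve (2.1.2) for the responses $y$ and $y'$, then*
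$$
\|\widetilde X_\varepsilon(\phi'-\phi)\|\le\|y'-y\|.
$$

*Proof.* Put $d=\phi'-\phi$. For $0<t<1$, optimality and convexity give
$$
F_y(\phi)\le F_y(\phi+td)\le(1-t)F_y(\phi)+tF_y(\phi')-\tfrac12t(1-t)\|\widetilde X_\varepsilon d\|^2 .
$$
Subtract $F_y(\phi)$, divide by $t$ and let $t\to0$ to get $\frac12\|\widetilde X_\varepsilon d\|^2\le F_y(\phi')-F_y(\phi)$. Adding the same inequality with the two pairs exchanged yields
$$
\|\widetilde X_\varepsilon d\|^2\le(y'-y)^T\widetilde Xd\le\|y'-y\|\,\|\widetilde X_\varepsilon d\|.\qquad\square
$$

In particular, all minimizers for a given $y$ have the same fit $\hat\mu(y)=\widetilde X\phi$, and $\hat\mu$ is Lipschitz.

**Lemma 2.** *Let $\lambda>0$ and $\varepsilon\ge0$, and let $\phi(y)$ be a solution of (2.1.2) for each $y$. If $y\mapsto\phi(y)$ is differentiable at $y_0$, then $\hat\mu$ has Jacobian $H(\phi(y_0))$ at $y_0$.*

*Proof.* Let $J$ be the Jacobian of $\phi(\cdot)$ at $y_0$. Form $\mathcal S,\mathcal A,\mathcal T,P,U,M$ at $\phi_0=\phi(y_0)$ and keep them fixed. Write
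$$
F_y=f_y+k,\qquad k(\phi)=\lambda\sum_{h\notin\mathcal S}\|D_h\phi\|.
$$
Then $k(\phi_0)=0$, and $(y,\phi)\mapsto f_y(\phi)$ is smooth near $(y_0,\phi_0)$.

**1. We show that $PJ=J$.** A nonnegative function that vanishes at $y_0$ and is differentiable there has derivative zero there. Applied to $A_i\phi(y)$, this gives $A_iJ=0$ for $i\in\mathcal A$. Next, the inequality $F_y(\phi(y))\le F_y(\phi_0)$ gives
$$
0\le k(\phi(y))\le f_y(\phi_0)-f_y(\phi(y)). \tag{2.2.2}
$$
The right side is another such function of $y$, so it is $o(\|y-y_0\|)$. Hence $\|D_h\phi(y)\|=o(\|y-y_0\|)$, that is, $D_hJ=0$, for $h\notin\mathcal S$. Also $EJ=0$, since $E\phi(y)=0$ for all $y$. Thus the columns of $J$ lie in $\mathcal T$.

**2. We show that $MJ=P\widetilde X^T$.** For $y$ near $y_0$, continuity at $y_0$ gives $A_i\phi(y)>0$ for all $i\notin\mathcal A$. If $v\in\mathcal T$, then $\phi(y)+tv$ is therefore feasible for small $|t|$, and $k(\phi(y)+tv)$ does not depend on $t$. So $t\mapsto f_y(\phi(y)+tv)$ has a local minimum at $0$. It follows that
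$$
P\,\nabla f_y(\phi(y))=0\qquad\text{for all } y\text{ near }y_0. \tag{2.2.3}
$$
By the chain rule at $y_0$,
$$
P\big(\widetilde X_\varepsilon^T\widetilde X_\varepsilon+\lambda U\big)J=P\widetilde X^T,
$$
which is the claim, because $J=PJ$.

Since $M$ is symmetric, we also have $\widetilde XP=J^TM$. The Jacobian of the fit is therefore
$$
\widetilde XJ=\widetilde XPJ=J^TMJ=(J^TM)M^+(MJ)=\widetilde XPM^+P\widetilde X^T.\qquad\square
$$

**Theorem 1.** *Let $\lambda>0$, $\varepsilon>0$ and $Y\sim N(\mu,\sigma^2I_n)$. For any fixed design, an unbiased estimate of the degrees of freedom of the hierarchical group LASSO is*
$$
\widehat{\mathrm{df}}_\lambda=\operatorname{tr}\Big(\widetilde XP\big(P\widetilde X_\varepsilon^T\widetilde X_\varepsilon P+\lambda PUP\big)^+P\widetilde X^T\Big), \tag{2.2.4}
$$
*where $P$ and $U$ are formed at $\hat\phi(Y)$.*

*Proof.* By Lemma 1 and (2.1.1), $\hat\beta^+$, $\hat\beta^-$ and $\hat\Theta$ are uniquely determined Lipschitz functions of $y$. So are $\hat\Theta^\pm=\max(\pm\hat\Theta,0)$. By Rademacher's theorem, $\hat\phi$ is differentiable almost everywhere. Lemma 2 gives $\operatorname{div}\hat\mu(y)=\operatorname{tr}H(\hat\phi(y))$ almost everywhere, and Stein's identity completes the proof. $\square$

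The principle behind the first part of Lemma 2, that the mere existence of a derivative restricts its range, is familiar for metric projections. See Fitzpatrick and Phelps [8], and Hang, Jung and Sarabi [9] for related results in the polyhedral case.

### 2.3 Comparison with the printed formula

Theorem 3 of [11] gives the estimate
$$
\operatorname{tr}\big(\widetilde X_{\mathcal S}P_{\mathcal S}\,G^{-1}P_{\mathcal S}\widetilde X_{\mathcal S}^T\big),\qquad G=P_{\mathcal S}\widetilde X_{\mathcal S}^T\widetilde X_{\mathcal S}P_{\mathcal S}+\lambda U. \tag{2.3.1}
$$
There the coordinates outside the support are deleted, and $P_{\mathcal S}$ projects onto the null space of the active and equality constraints in the remaining coordinates. Formula (2.2.4) differs in three respects.

1. The thesis uses one symbol for $\widetilde X$ and $\widetilde X_\varepsilon$. The inner matrix must be the augmented one. The outer matrices must contain only the $n$ data rows, since the padding of $y_\varepsilon$ is not random.

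2. The thesis treats all coordinates of $\hat\phi$ outside the support as zero. When they are, their sign constraints are active, and $P$ is exactly $P_{\mathcal S}$ bordered by zeros. The constraints also permit $\beta_g^+=\beta_g^-\ne0$, and our definition of $\mathcal T$ covers that case too.

3. The matrix $G$ must be replaced by $P_{\mathcal S}GP_{\mathcal S}$ and inverted on its range.

The following example shows that the third change is necessary.

**Example 1.** Take one factor with two levels and one observation per level. Then $\phi=(\beta^+,\beta^-)\in\mathbb R^4$ and $\widetilde X=D_1=(I_2,-I_2)$. Let $\lambda,\varepsilon>0$. For fixed $\beta$, the elastic net term is smallest at $\beta^\pm=\max(\pm\beta,0)$, where it equals $\frac\varepsilon2\|\beta\|^2$. Hence
$$
\hat\mu(y)=\frac{\max(1-\lambda/\|y\|,\,0)}{1+\varepsilon}\,y,\qquad
\operatorname{div}\hat\mu(y)=\frac{2-\lambda/\|y\|}{1+\varepsilon}\quad\text{for }\|y\|>\lambda .
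$$

Suppose that $\|y\|>\lambda$ and $y_1y_2\neq0$. Then $P_{\mathcal S}=P$ projects onto the two positive coordinates of $\hat\phi$, and $G=(1+\varepsilon)P+\lambda U$. Since $U$ has rank one, the $4\times4$ matrix $G$ has rank at most three. Thus $G^{-1}$ does not exist.

A generalized inverse does not repair the formula. Put
$$
\Sigma=\operatorname{diag}(\operatorname{sgn}y_1,\operatorname{sgn}y_2),\qquad K=\frac1{1+\varepsilon}\begin{bmatrix}\Sigma\\ \Sigma\end{bmatrix}.
$$
Then $UK=0$ and $GK=P\widetilde X^T$. For any $G^-$ with $GG^-G=G$,
$$
\widetilde XPG^-P\widetilde X^T=K^TGK=\frac{I_2}{1+\varepsilon}.
$$
For $\|y\|<\lambda$ the support is empty, and both the estimate and the divergence vanish. By Stein's identity, (2.3.1) with $G^-$ in place of $G^{-1}$ has bias
$$
\frac1{1+\varepsilon}\,E\left[\frac{\lambda}{\|Y\|}\,\mathbf 1\{\|Y\|>\lambda\}\right]>0 .
$$
Using the augmented design in the outer factors multiplies the estimate by $1+\varepsilon$ and increases the bias.

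In contrast, for $\|y\|>\lambda$ and $y_1y_2\ne0$, the nonzero eigenvalues of $M$ are $1+\varepsilon$ and $(1+\varepsilon)\|y\|/(\|y\|-\lambda)$. Formula (2.2.4) is the sum of their reciprocals, which equals the divergence.

The discrepancy comes from the passage from (3.4.13) to (3.4.14) in [11], where the projection in front of the gradient of the penalty is dropped. In the example that gradient is $\lambda(y,-y)/\|y\|$, and $P$ does not fix it.

## 3 Further Theory: Removing the Elastic Net Term

When $\varepsilon=0$, the solution need not be unique, and Lemma 1 controls only the fit. Lemma 2 still applies to any differentiable choice of solutions. To obtain such a choice, we use three standard facts [5, Chapters 2, 6 and 7].

- A set described by polynomial equations and inequalities, logical connectives and quantifiers over real variables is semialgebraic.
- A semialgebraic subset of $\mathbb R^n\times\mathbb R^m$ that projects onto $\mathbb R^n$ contains the graph of a semialgebraic map $\mathbb R^n\to\mathbb R^m$.
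- A semialgebraic map on $\mathbb R^n$ is differentiable outside a set of Lebesgue measure zero.

**Theorem 2.** *Let $\lambda>0$ and $\varepsilon\ge0$. For almost every $y$, the Jacobian of $\hat\mu$ at $y$ equals $H(\phi)$ for every solution $\phi$ of (2.1.2). Consequently, for $Y\sim N(\mu,\sigma^2I_n)$, the estimate (2.2.4) is unbiased whichever solution is used.*

*Proof.* Call $(y,\phi)$ *optimal* if $\phi$ solves (2.1.2) for $y$. Call an optimal pair *bad* unless $\hat\mu$ is differentiable at $y$ with Jacobian $H(\phi)$.

By the first fact, the set of optimal pairs and the map $\hat\mu$ are semialgebraic. So is $H$. Indeed, on each of the finitely many semialgebraic sets where $(\mathcal S,\mathcal A)$ is constant, $P$ is constant, $U$ is semialgebraic, and $M^+$ is determined by the four Penrose equations. The definition of a derivative uses only real quantifiers, so the bad pairs also form a semialgebraic set.

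Apply the second fact to the set consisting of all bad pairs, together with all optimal pairs over those $y$ that have no bad pair. We obtain a semialgebraic choice of solutions $\phi(y)$ that is bad whenever a bad choice exists. By the third fact and Lemma 2, $(y,\phi(y))$ is not bad for almost every $y$. Hence almost every $y$ has no bad pair. Lemma 1 and Stein's identity give unbiasedness. $\square$

For $\varepsilon=0$, this proof and the two lemmas use no special property of $\widetilde X$, $D_h$, $A$ or $E$. They therefore also cover the standardized and overlapped group LASSO of [11, Chapter 4]. Those problems have no constraints, and the estimate reduces to
$$
\operatorname{tr}\big(\widetilde X_{\mathcal S}(\widetilde X_{\mathcal S}^T\widetilde X_{\mathcal S}+\lambda U)^+\widetilde X_{\mathcal S}^T\big),
$$
with the corresponding design and with $U$ restricted to the selected groups.

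## 4 Conclusion

### 4.1 What makes the proof simpler?

The arguments of [11], [14] and [15] construct a smooth local solution and then identify it with a minimizer. They need an invertible Hessian, a verification of optimality in the inactive directions, and a null transition set.

The proof of Theorem 1 differentiates the minimizer itself. Inequality (2.2.2) replaces the analysis of the transition set. Equation (2.2.3) replaces the KKT system, and it holds even if the support changes near $y_0$. The identity $M=MM^+M$ removes the need for an invertibility lemma, and with it Assumption 1 of [11].
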